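# A short proof of the Chen–Fu theorem on nonadaptive threshold group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, a pool answers positive when it holds at least $u$ positive items, negative when it holds at most $l$, and arbitrarily in between. Suppose that between $u$ and $d$ of $n$ items are positive and that at most $e$ answers are wrong. Chen and Fu gave an explicit number of nonadaptive tests that suffices to find the positives up to $g=u-l-1$ false inclusions and $g$ omissions, with decoding time $O(n^u\log n)$ for fixed $d$ and $e$. We give a short, self-contained proof with the same bounds. It is simpler in three respects:

1. The exchange procedure in the decoder is replaced by a search for a smallest cover, which adds one item at a time.
2. Only omissions need a separate argument, since the bound on false inclusions follows by counting.
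3. The number of tests, previously quoted from another paper, comes from computing one expectation.

*Keywords:* Threshold group testing; Nonadaptive algorithms; Disjunct matrices; Hitting sets

## 1. Introduction

Group testing seeks an unknown set $P$ of *positive* items in a set $N$ of $n$ items by testing subsets of $N$, called *pools*. A classic test reports whether its pool meets $P$. In applications such as clone library screening, experiments are slow and sometimes wrong. One therefore wants *nonadaptive* algorithms, which fix all pools beforehand, and one wants them to tolerate errors.

The threshold model of Damaschke [8] has two integer thresholds $0\le l<u$. A pool with at least $u$ positives tests positive, a pool with at most $l$ tests negative, and any other pool may give either outcome. The *gap* is $g=u-l-1$. We assume throughout that $u\le |P|\le d$ and that at most $e$ outcomes are *erroneous*, meaning that they break these rules. The goal is a set $P'$ with
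$$|P'\setminus P|\le g\quad\text{and}\quad |P\setminus P'|\le g. \tag{1}$$
Damaschke showed that no better accuracy can be guaranteed in general, and that testing all $u$-subsets attains (1) when $e=0$.

Chen and Fu [3, Theorem 4.4] attained (1) with an explicit number of nonadaptive tests. For fixed $d$ and $e$ this number is $O(\log n)$, and their decoding time is $O(n^u\log n)$. Their proof has three parts:

- A theorem of Chen, Fu and Hwang [4] supplies a disjunct matrix with few rows.
- The outcomes are converted into a family of $u$-sets, called edges.
- An exchange procedure, modelled on Damaschke's, enlarges a set all of whose $u$-subsets are edges by repeatedly removing $g$ items and inserting $g+1$.

Later, Cheraghchi [5] improved the dependence of the number of tests on $d$ for fixed thresholds. Bui, Cheraghchi and Echizen [2] gave a random construction of the matrix and refined the analysis of the running time. Their algorithm for (1) retains the exchange procedure, and their faster decoders allow more than $g$ mistakes on one side. The recent algorithm of Coja-Oghlan et al. [6] treats a different setting, with no gap, no errors, and recovery with high probability.

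In this paper we prove the theorem of Chen and Fu without exchanges. We output a *smallest set that meets every edge in more than $l$ items*. The set $P$ meets every edge in this way, so the output is no larger than $P$, and the first inequality in (1) follows from the second. A smallest set is also easy to find: when a subset of $P$ fails the condition at some edge, that edge contains a new positive.

The tools are standard. Choosing a smallest explanation of the outcomes is the idea of the smallest satisfying set decoder in classic group testing [1]. Our search is the bounded search tree for hitting sets [7]. The matrix is built by the alteration method, as used for covering arrays by Sarkar and Colbourn [10, Theorem 3]. The edges and Lemma 2.2 are due to Chen and Fu. Our contribution is the observation that a smallest cover of these edges satisfies (1). Everything we use is proved below.

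Section 2 constructs the matrix and defines edges and covers. Section 3 illustrates the idea for $g=0$. Section 4, which relies only on Section 2, gives the decoder and proves the full result as Theorem 4.3.

## 2. Preliminaries

We view a list of pools, with repetitions allowed, as a 0–1 matrix with one row per pool and one column per item. A pool *separates* a pair $(X,Y)$ of disjoint sets if it contains $X$ and avoids $Y$. A matrix with $n\ge r+s$ columns is *$(s,r;z]$-disjunct* if every such pair with $|X|=r$ and $|Y|=s$ is separated by at least $z$ rows.

The case $r=z=1$ goes back to Kautz and Singleton [9]. The following bound is that of [4], with $\ln(n/k)$ in place of $\ln(n/k+1)$.

**Lemma 2.1.** *Let $r,s,z$ be positive integers and let $n\ge k=r+s$. Some $(s,r;z]$-disjunct matrix with $n$ columns has fewer than*
$$z\,(k/r)^r(k/s)^s\,\bigl[1+k\bigl(1+\ln(n/k)\bigr)\bigr]$$
*rows.*

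**Proof.** We may take $z=1$, since each row can be repeated $z$ times. Put $p=(r/k)^r(s/k)^s$. Draw $m=\lceil p^{-1}\ln\binom nk\rceil$ pools, placing each item in each pool independently with probability $r/k$.

There are $\binom nk\binom kr$ pairs $(X,Y)$, and each is left unseparated with probability $(1-p)^m\le\exp(-pm)\le 1/\binom nk$. Hence some choice of pools leaves at most $\binom kr$ pairs unseparated. Moreover $\binom kr\le 1/p$, because $\binom kr p$ is a binomial probability. For each unseparated pair $(X,Y)$, add the pool $X$. The resulting matrix is disjunct, and its number of rows is at most
$$m+p^{-1}<p^{-1}\Bigl(2+\ln\binom nk\Bigr).$$
Finally, $\ln k!\ge\int_1^k\ln x\,dx=k\ln k-k+1$, so $\ln\binom nk\le k\ln n-\ln k!\le k(1+\ln(n/k))-1$. ∎

Once the tests are performed, call a $u$-set of items an *edge* if it is contained in at most $e$ pools with negative outcome. A set $S\subseteq N$ is a *cover* if $|X\cap S|>l$ for every edge $X$. The next lemma restates [3, Lemma 4.1] in these terms, with essentially the same proof.

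**Lemma 2.2.** *If the pools form a $(d-l,u;2e+1]$-disjunct matrix, then every $u$-subset of $P$ is an edge, and $P$ is a cover.*

**Proof.** A negative outcome on a pool containing a $u$-subset of $P$ is erroneous. This gives the first claim.

For the second, let $X$ be a $u$-set with $|X\cap P|\le l$, and choose an $l$-set $L$ with $X\cap P\subseteq L\subseteq P$. The set $P\setminus L$ avoids $X$ and has at most $d-l$ items, so it lies in some $(d-l)$-set $Y\subseteq N\setminus X$. At least $2e+1$ pools separate $(X,Y)$, and all their positives lie in $L$. At least $e+1$ of them therefore test negative, so $X$ is not an edge. ∎

## 3. The case without gap

When $g=0$, a cover is just a set that contains every edge. The exact recovery result of [3, Theorem 3.2] then takes the following form.

**Theorem 3.1.** *If $g=0$ and the pools form a $(d-u+1,u;2e+1]$-disjunct matrix, then $P$ is the union of the edges, and hence the unique smallest cover.*

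**Proof.** By Lemma 2.2, the edges are exactly the $u$-subsets of $P$. Their union is $P$ because $|P|\ge u$. ∎

Thus $P$ can be grown from $S=\emptyset$ by repeatedly taking an edge not contained in $S$ and adding any of its missing items. When $g>0$, some of these items may be negative. There are at most $u$ of them, however, so we can try each one.

## 4. The general case

We now allow any gap. The decoder works in rounds, and in round $i$ it holds a family $\mathcal S_i$ of $i$-sets.

**Algorithm 1** (*Smallest cover*).

**Tool:** A $(d-l,u;2e+1]$-disjunct matrix.

**Decoding:** List the edges and put $\mathcal S_0=\{\emptyset\}$. In round $i=0,1,2,\dots$, if $\mathcal S_i$ contains a cover, output one as $P'$ and stop. Otherwise choose, for each $S\in\mathcal S_i$, one edge $X_S$ with $|X_S\cap S|\le l$, and put
$$\mathcal S_{i+1}=\{\,S\cup\{x\} : S\in\mathcal S_i,\ x\in X_S\setminus S\,\}.$$

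**Lemma 4.1.** *If $C$ is any cover, then Algorithm 1 stops by round $|C|$, and so $|P'|\le|C|$.*

**Proof.** We claim that every family $\mathcal S_i$ that is formed contains a subset of $C$. This holds for $i=0$. Suppose that $S\in\mathcal S_i$ is a subset of $C$ and that the algorithm continues. Then $|X_S\cap C|>l\ge|X_S\cap S|$, so some $x\in X_S\setminus S$ lies in $C$, and $S\cup\{x\}\in\mathcal S_{i+1}$. This proves the claim. Since $C$ has no subset of size $|C|+1$, the family $\mathcal S_{|C|+1}$ is never formed. ∎

**Theorem 4.2.** *Algorithm 1 stops by round $d$, and its output satisfies*
$$|P'\setminus P|\le|P\setminus P'|\le g.$$

**Proof.** Since $P$ is a cover, the algorithm stops by round $|P|\le d$ with $|P'|\le|P|$. Subtracting $|P\cap P'|$ gives the first inequality.

If $P\setminus P'$ contained $g+1=u-l$ items, we could extend them to a $u$-subset of $P$. This subset would be an edge with at most $l$ items in $P'$, although $P'$ is a cover. ∎

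It remains to bound the running time. If there are $t$ pools, listing the edges takes time $O\bigl(ut\binom nu\bigr)$. Since $|\mathcal S_i|\le u^i$, the decoder examines at most $(d+1)u^d$ sets. Each has at most $d$ items and needs one pass through at most $\binom nu$ edges. As $u\le d$, the total time is $O(tn^u)$ for fixed $d$.

The factor $u^d$ is the cost of this simpler search: for fixed $u$, the exchange procedure of [3] is polynomial in $d$. This does not affect the theorem of Chen and Fu, whose running time is stated for fixed $d$ and $e$. We now deduce that theorem.

**Theorem 4.3** (Chen and Fu). *Let $0\le l<u\le d$ and $e\ge0$ be integers, and put $g=u-l-1$. Suppose that the positive set $P$ among $n$ items satisfies $u\le|P|\le d$, and that at most $e$ outcomes are erroneous. Then a set $P'$ with $|P'\setminus P|\le g$ and $|P\setminus P'|\le g$ can be found from at most*
$$(2e+1)\left(\frac{d+u-l}{u}\right)^{u}\left(\frac{d+u-l}{d-l}\right)^{d-l}\left[1+(d+u-l)\left(1+\ln\Bigl(\frac{n}{d+u-l}+1\Bigr)\right)\right]$$
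*nonadaptive tests. For fixed $d$ and $e$, decoding takes time $O(n^u\log n)$.*

**Proof.** Put $k=d+u-l$ and adjoin $k$ dummy negative items, so that there are at least $k$ items even when $n$ is small. Lemma 2.1, with $n+k$ columns and $(s,r,z)=(d-l,u,2e+1)$, gives a matrix for Algorithm 1 whose number of rows $t$ is within the stated bound. The dummies are left out of the actual tests, which does not change the number of positives in any pool.

Run Algorithm 1 and delete any dummies from its output. The deletion leaves $P\setminus P'$ unchanged and cannot enlarge $P'\setminus P$, so Theorem 4.2 gives both inequalities. For fixed $d$ and $e$ we have $t=O(\log n)$, and the decoding time is $O(t(n+k)^u)=O(n^u\log n)$. ∎
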